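# $P_1$ finite element methods for state constrained elliptic optimal control without a Slater point: wrong limits and sharp error estimates

Claude

*Autonomous unpublished manuscript*

We study two $P_1$ finite element methods, with and without mass lumping, for the distributed control of Poisson's equation on Lipschitz polygons and polyhedra, when the pointwise bound on the state may touch the Dirichlet data. On every nonconvex polygon there are quasi-uniform meshes and data for which both methods converge to a wrong limit, although the constraint is inactive inside the domain. For $W^{2,\infty}$ bounds and boundary data, and for quasi-uniform or suitably graded meshes of size $\eta$ at the boundary, we prove that the $L_2$ error of the control is $\mathcal O(\eta^{1/2})$ under either of two conditions: the stiffness matrix has nonpositive off-diagonal entries, or the constraint is omitted in a sufficiently large fixed number of element layers along the boundary. This order is sharp.

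**Keywords:** elliptic optimal control; pointwise state constraints; Slater condition; nonconvex domains; $P_1$ finite element; mass lumping; boundary Harnack principle.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded Lipschitz polygon or polyhedron, $\beta>0$, $y_d\in L_2(\Omega)$ and $g,\psi\in W^{2,\infty}(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and we put $a(v,w)=(\nabla v,\nabla w)$ and
$$\mathring E=\{z\in H^1_0(\Omega):\Delta z\in L_2(\Omega)\}.$$
After elimination of the control $u=-\Delta y$, the optimal control problem of Casas (1986) is to find
$$\bar y=\operatorname*{argmin}_{y\in K}J(y),\qquad J(y)=\tfrac12\|y-y_d\|^2+\tfrac\beta2\|\Delta y\|^2,\qquad K=\{y\in g+\mathring E:\ y\le\psi\}.\tag{1.1}$$
The optimal control is $\bar u=-\Delta\bar y$.

Let $S:L_2(\Omega)\to\mathring E$ be the inverse of $-\Delta$. There is an $\alpha\in(\frac12,1)$ such that (cf. Grisvard, 1985; Dauge, 1988)
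$$\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\Delta z\|\qquad\forall z\in\mathring E,\tag{1.2}$$
so the states are continuous on $\bar\Omega$. Our only compatibility assumption is
$$\psi\ge g\quad\text{on }\partial\Omega.\tag{1.3}$$
It is necessary for $K\neq\emptyset$. It is also sufficient, since we obtain an element of $K$ by subtracting from $\psi$ the harmonic extension of $(\psi-g)|_{\partial\Omega}$. Thus (1.1) has a unique solution exactly when (1.3) holds.

**REMARK 1.1** A Slater point, i.e., a state with $y<\psi$ on $\bar\Omega$, exists only if (1.3) is strict everywhere. This excludes the simplest state constraint, a sign condition with homogeneous Dirichlet data.

Error estimates for state constrained problems on smooth or convex domains were obtained in Deckelnick & Hinze (2007), Meyer (2008), Casas *et al.* (2014) and Brenner & Sung (2017). The closest work to ours is Brenner *et al.* (2020), where the standard $P_1$ method and a mass-lumped variant are analyzed on general polygons and polyhedra. For $\psi>g$ on $\partial\Omega$ and somewhat smoother data, it bounds the control error on quasi-uniform meshes by $C(|\ln h|^{1/2}h+h^\alpha)$. All of these papers work in settings where a Slater point exists.

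We show that on nonconvex domains the strict inequality is essential for these methods, and we show how to do without it.

* **Wrong limits (Theorem 6.3).** Let $g=\psi=0$. Every nonconvex polygon has quasi-uniform meshes on which both methods converge to the minimizer of $J$ over $K\cap H^2(\Omega)$. This differs from $\bar y$ for a nonempty open set of targets, including targets for which the constraint is redundant. On the L-shaped domain it suffices to insert one vertex into a uniform mesh. Convergence can also fail on nonconvex prisms.

* **Sharp estimates for all feasible data (Theorem 5.3).** Let the mesh size at $x$ be comparable to $\eta^{1-\theta}(\eta+\operatorname{dist}(x,\partial\Omega))^\theta$, where $0\le\theta<\frac12$. Suppose that the stiffness matrix has nonpositive off-diagonal entries, or that the constraint is omitted within distance $L\eta$ of $\partial\Omega$ for a sufficiently large fixed $L$. Then the control error of both methods is $\mathcal O(\eta^{1/2})$ under (1.3).

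The second result gives the order $h^{1/2}$ on quasi-uniform meshes, whatever the angles of $\Omega$. With grading it gives every order below one with $\mathcal O(h^{-2})$ elements in two dimensions. In three dimensions it gives the best worst-case rate that these methods can attain on shape-regular meshes.

The failure reverses the Sapondzhyan paradox (cf. Nazarov & Sweers, 2007), in which splitting a hinged plate problem into two Poisson problems produces a solution in $\mathring E$ instead of $H^2(\Omega)$. It is caused by the absence of a discrete maximum principle (cf. Drăgănescu *et al.*, 2005). Wrong limits for convexity constraints were found by Choné & Le Meur (2001).

The main step towards the positive result is a *relative* pointwise estimate for a Galerkin approximation of the gap $\psi-\bar y$ plus a small barrier. We obtain it by combining dyadic local energy estimates, as in Schatz (1980) and Leykekhman & Li (2021), with the boundary Harnack principle.

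Sections 2 and 3 treat the continuous and discrete problems, and Section 4 contains the technical estimates. The error estimates are proved in Section 5 and the wrong limits are constructed in Section 6. Section 7 lists some remaining questions.

The positive constants $C$ and $c$ may depend on the data, on $\theta$ and on the regularity constants of the meshes. They are independent of $\eta$, $L$ and the parameter $\delta$ introduced next.

## 2. The continuous problem

Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $w=\psi-\bar y$. We study $\bar y$ through problems that have Slater points.

### 2.1 Relaxed problems

For $\delta>0$, let $y_\delta$ solve (1.1) with $\psi+\delta$ in place of $\psi$. Put $u_\delta=-\Delta y_\delta$ and $w_\delta=\psi+\delta-y_\delta$.

By the multiplier rule (Casas, 1986; Brenner *et al.*, 2020, Section 2.2), there is a finite measure $\mu_\delta\ge0$, supported in the compact set $\{w_\delta=0\}\subset\Omega$, such that $J'(y_\delta)z=-\int z\,d\mu_\delta$ for all $z\in\mathring E$. Hence, for $y\in g+\mathring E$,
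$$J(y)=J(y_\delta)+\int(y_\delta-y)\,d\mu_\delta+\tfrac12\|y-y_\delta\|^2+\tfrac\beta2\|\Delta(y-y_\delta)\|^2.\tag{2.1}$$
Let $q_\delta\ge0$ be the Green potential of $\mu_\delta$. Taking $z=Sf$ in the multiplier rule gives
$$\beta u_\delta+S(y_\delta-y_d)+q_\delta=0.\tag{2.2}$$

**LEMMA 2.1** There is an $M\ge1$ independent of $\delta$ such that $q_\delta\le\beta M$ and $|\Delta w_\delta|\le M$. Moreover $q_\delta\in H^1_0(\Omega)$, and
$$\operatorname{supp}\mu_\delta\subset\{\rho\ge c\delta^{1/2}\},\qquad \mu_\delta\big(B(x,\rho(x)/2)\big)\le C\rho(x)^{d-2},\qquad \mu_\delta(\Omega)\le C\delta^{-1/2}.\tag{2.3}$$

*Proof.* The first step follows Caffarelli & Friedman (1979) and Casas *et al.* (2014). By (2.2),
$$\Delta w_\delta=F_\delta-q_\delta/\beta,\qquad F_\delta=\Delta\psi-\beta^{-1}S(y_\delta-y_d).$$
Since $J(y_\delta)\le J(\bar y)$, we can choose $M\ge1$ such that $|F_\delta|\le M/2$ for all $\delta$.

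Suppose $q_\delta>\beta M/2$ at a zero of $w_\delta$. As $q_\delta$ is lower semicontinuous, $w_\delta\ge0$ is then strictly superharmonic near this zero, which is impossible. Thus $q_\delta\le\beta M/2$ on $\operatorname{supp}\mu_\delta$.

By the Maria–Frostman principle (cf. Armitage & Gardiner, 2001, Chapter 5), an upper bound for a Green potential on the support of its measure holds throughout $\Omega$. This proves the bounds for $q_\delta$ and $\Delta w_\delta$. It also shows that $\mu_\delta$ has finite energy, so $q_\delta\in H^1_0(\Omega)$.

Next, extend $\min(w_\delta,\delta/2)$ by $\delta/2$ outside $\Omega$. The Laplacian of this function is at most $M$ in $\mathbb R^d$. If $w_\delta(x)=0$, its mean over $B(x,2\rho(x))$ is therefore at most $C\rho(x)^2$. A fixed fraction of this ball lies outside $\Omega$, so $\delta\le C\rho(x)^2$.

The second assertion in (2.3) follows from $\int\zeta\,d\mu_\delta=-(q_\delta,\Delta\zeta)$ with a cutoff function $\zeta$. Summing over a Whitney covering, we find
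$$\mu_\delta(\Omega)\le C\int_{\{\rho\ge c\delta^{1/2}\}}\rho^{-2}\,dx\le C\delta^{-1/2}.\qquad\square$$

### 2.2 The limit $\delta\to0$

**LEMMA 2.2** We have $|\Delta w|\le M$ and
$$\|\bar y-y_\delta\|^2+\|\bar u-u_\delta\|^2+\int w\,d\mu_\delta\le C\delta^{1/2}.\tag{2.4}$$

*Proof.* Weak limit points of $y_\delta$ as $\delta\to0$ belong to $K$, and $J(y_\delta)\le J(\bar y)$. Hence $J(y_\delta)\to J(\bar y)$.

By (2.1) with parameter $\delta/2$ and $y=y_\delta$,
$$J(y_{\delta/2})-J(y_\delta)\le\tfrac\delta2\,\mu_{\delta/2}(\Omega)\le C\delta^{1/2}.$$
Summation gives $J(\bar y)-J(y_\delta)\le C\delta^{1/2}$. Now take $y=\bar y$ in (2.1) and note that $y_\delta-\bar y=w+\delta$ on $\operatorname{supp}\mu_\delta$. This proves (2.4), and the bound for $\Delta w_\delta$ passes to the limit. $\square$

## 3. The discrete problems

### 3.1 Triangulations

Fix $\theta\in[0,\frac12)$. For $0<\eta\le1$ let
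$$\rho_\eta=\rho+\eta,\qquad \mathfrak h=\eta^{1-\theta}\rho_\eta^{\theta}.$$
We consider shape-regular simplicial triangulations $\mathcal T_h$ whose element diameters satisfy
$$c\,\mathfrak h(x)\le h_T\le C\,\mathfrak h(x)\qquad\forall x\in T\in\mathcal T_h.\tag{3.1}$$
Thus $h=\max h_T\approx\eta^{1-\theta}$, and $\rho_\eta$ varies by a bounded factor on each element. For $\theta=0$ the meshes are quasi-uniform. The limiting value $\theta=\frac12$ corresponds to the boundary concentrated meshes of Pfefferer & Winkler (2019). After decreasing $\alpha$ we may assume
$$\tfrac12<\alpha<1-\theta.\tag{3.2}$$

Let $V_h$ be the $P_1$ space, with nodal basis $\{\varphi_p\}$ and nodal interpolation operator $I_h$. Let $\mathring V_h=V_h\cap H^1_0(\Omega)$, and let $\mathcal R_h:H^1_0(\Omega)\to\mathring V_h$ be the Ritz projection. We will sometimes assume
$$a(\varphi_p,\varphi_{p'})\le0\quad\text{for every interior vertex $p$ and every vertex }p'\ne p.\tag{3.3}$$
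This holds for nonobtuse meshes and for planar Delaunay meshes.

### 3.2 Discrete Laplace operators

We treat both methods together. Let $(v,v')_h$ denote $(v,v')$ for the first method and the lumped product $\sum_pv(p)v'(p)\int\varphi_p\,dx$ for the second. In both cases $\|v\|^2\le(v,v)_h\le C\|v\|^2$ on $V_h$.

Define $\Delta_h:H^1(\Omega)\to\mathring V_h$ and $Q_h:L_2(\Omega)\to\mathring V_h$ by
$$(\Delta_hv,\varphi)_h=-a(v,\varphi),\qquad (Q_hf,\varphi)_h=(f,\varphi)\qquad\forall\varphi\in\mathring V_h.$$
Then $\Delta_h\bar y=-Q_h\bar u$, and
$$\|Q_hf\|\le C\|f\|,\qquad \|v-Q_hv\|\le C\|\mathfrak h\nabla v\|\quad\forall v\in H^1_0(\Omega).\tag{3.4}$$
Indeed, in the lumped case the nodal values of $Q_hv$ are weighted patch averages, so (3.4) follows from the Poincaré and Friedrichs inequalities. In the other case $Q_h$ is the orthogonal projection.

### 3.3 $P_1$ finite element methods

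For $L\ge0$ let
$$K_h=\{y_h\in I_hg+\mathring V_h:\ y_h(p)\le\psi(p)\text{ at all vertices with }\rho(p)\ge L\eta\}.$$
The discrete state is
$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}J_h(y_h),\qquad J_h(y_h)=\tfrac12\|y_h-y_d\|^2+\tfrac\beta2(\Delta_hy_h,\Delta_hy_h)_h,\tag{3.5}$$
and the discrete control is $\bar u_h=-\Delta_h\bar y_h$. The solution is characterized by
$$(\bar y_h-y_d,y_h-\bar y_h)+\beta(\Delta_h\bar y_h,\Delta_h(y_h-\bar y_h))_h\ge0\qquad\forall y_h\in K_h.\tag{3.6}$$

**REMARK 3.1** For $L=0$ these are the two methods of Brenner *et al.* (2020). A positive $L$ only deletes some constraints and leaves all matrices unchanged.

## 4. Preliminary estimates

Let $r(x)\ge\rho(x)$ be the distance from $x$ to the corners ($d=2$) or edges ($d=3$) of $\Omega$. A *face* is a side if $d=2$. We use three elementary properties of polyhedra.

* **(P1)** A point within distance $t$ of two different faces is within distance $Ct$ of the relative boundary of each of them.
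* **(P2)** For small $R$, every point of a face is a vertex of a $(d-1)$-simplex in that face with diameter at most $R$ and inradius at least $cR$.
* **(P3)** The set $\{\rho\le t,\ r\le s\}$ has measure at most $Cts$.

We write $\|v\|_{x,R}=R^{-d/2}\|v\|_{L_2(\Omega\cap B(x,R))}$. When $\xi\in\partial\Omega$ is fixed, we put
$$\Omega_R=\Omega\cap B(\xi,R),\qquad\Gamma_R=\partial\Omega\cap B(\xi,R),\qquad\|v\|_R=\|v\|_{\xi,R},$$
and $\mathbf 1_R$ is the indicator function of $\Omega_R$. By the Friedrichs inequality on boundary balls,
$$R\,|Sf|_{H^1(\Omega)}+\|Sf\|_{L_2(\Omega_{2R})}\le CR^2\|f\|\qquad\text{if $f=0$ outside }\Omega_R.\tag{4.1}$$

Since $\theta<1$, we can fix $L_1\ge1$ with the following property: if $R\ge L_1\eta$ and $\rho(x)\le4R$, then every element meeting $B(x,4R)$ has diameter at most $R/64$.

### 4.1 The interpolation operator $I_h$

**LEMMA 4.1** For $z\in\mathring E$ we have
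$$\|\mathfrak h^{-1}(r+\eta)^{1-\alpha}\nabla(z-I_hz)\|\le C\|\Delta z\|.\tag{4.2}$$
If $z$ vanishes outside $\Omega_R$ and $R\ge L_1\eta$, then
$$|z-I_hz|_{H^1(\Omega)}+\|\mathfrak h^{-1}(z-I_hz)\|\le C\eta^\alpha R^{1-\alpha}\|\Delta z\|.\tag{4.3}$$

*Proof.* We first show that
$$|\nabla z|_{H^\alpha(\Omega_{2R})}\le CR^{1-\alpha}\|\Delta z\|$$
if $z$ vanishes outside $\Omega_R$. For $R\ge c$ this is (1.2).

Cover $\partial\Omega$ by finitely many balls $B(x_i,s_i)$ such that $\Omega$ coincides in $B(x_i,2s_i)$ with a cone with apex $x_i$. If $R$ is below a fixed threshold, $B(\xi,2R)$ lies in one of these balls. Dilation by the factor 2 about its center maps $z$ to another member of $\mathring E$, and the inequality is invariant under dilations. Repeating this step reduces the claim to $R\ge c$.

Now let $B$ be a ball of radius $s$ such that either $2B\subset\Omega$, or $B$ is centered on a face and $2B$ meets no other face. Apply the local $H^2$ estimate to $z$ minus an affine function, chosen to vanish on the face in the second case. The Bramble–Hilbert lemma gives
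$$\|\nabla^2z\|_{L_2(B\cap\Omega)}\le C\big(\|\Delta z\|_{L_2(2B\cap\Omega)}+s^{\alpha-1}|\nabla z|_{H^\alpha(2B\cap\Omega)}\big).$$
We sum over a Whitney covering with $s\approx r$, which is possible by (P1), or with $s\approx\rho$. In the two situations of the lemma this yields, respectively,
$$\|r^{1-\alpha}\nabla^2z\|\le C\|\Delta z\|,\qquad\|\rho^{1-\alpha}\nabla^2z\|\le CR^{1-\alpha}\|\Delta z\|.$$

Finally,
$$|z-I_hz|_{H^1(T)}+h_T^{-1}\|z-I_hz\|_{L_2(T)}\le C\min\big(h_T^\alpha|\nabla z|_{H^\alpha(T)},\ h_T\|\nabla^2z\|_{L_2(T)}\big).$$
For (4.2) we use the first bound where $\min_Tr\le\eta$ and the second elsewhere. For (4.3) we do the same with $\rho$, noting that $\mathfrak h\le\eta^\alpha\rho_\eta^{1-\alpha}$ by (3.2). $\square$

### 4.2 The boundary Harnack principle

Let $\Phi$ be the Green's function of $\Omega$ with a fixed pole, and let $\Phi_R=\sup_{\Omega_R}\Phi$. The following facts are classical for Lipschitz domains (cf. Jerison & Kenig, 1982; Aikawa, 2001). There are $N\ge2$ and $R_*>0$ such that, uniformly in $\xi\in\partial\Omega$ and $R\le R_*$:

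* **(H1)** Two points of $\Omega_R$ with $\rho\ge tR$ are joined in $\Omega_{NR}$ by a Harnack chain of at most $C_t$ balls.
* **(H2)** $\Phi_R\le C_t\Phi(x)$ if $x\in\Omega_R$ and $\rho(x)\ge tR$. In particular $\Phi_R\le C\Phi_{R/2}$.
* **(H3)** If $P\ge0$ is bounded and harmonic in $\Omega_{NR}$ and vanishes continuously on $\Gamma_{NR}$, then $P(x)/\Phi(x)\le CP(x')/\Phi(x')$ for all $x,x'\in\Omega_R$.

We take $R_*$ small in terms of $\Omega$ and set $R_0=R_*/(8N^5)$.

**LEMMA 4.2** Let $R\le R_*/N^3$.

(i) If $H\in H^1_0(\Omega)$ is harmonic in $\Omega_R$, then $\|H\|_s\le C(\Phi_s/\Phi_R)\|H\|_R$ for $0<s\le R$.

(ii) Let $U\ge0$ be superharmonic in $\Omega_{N^3R}$, with $U\ge m$ on a ball of radius $tR$ contained in $\Omega_R$. Then $U\ge c_tm\,\Phi/\Phi_R$ in $\Omega_R$.

*Proof.* (i) The zero extension of $|H|$ is subharmonic in $B(\xi,R)$. Hence $|H|\le C\|H\|_RP$ in $\Omega_{R/2}$, where $P$ is the harmonic measure of the spherical part of $\partial\Omega_{R/2}$. By (H2) and (H3), $P\le C\Phi/\Phi_R$ in $\Omega_{R/(2N)}$. For $s\ge R/(2N)$ the assertion follows directly from (H2).

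(ii) Choose a closed ball $B'\subset\Omega_{2NR}\setminus\Omega_{NR}$ whose radius and distance to $\partial\Omega$ are at least $cR$. The mean value inequality along a chain from (H1) gives $U\ge c_tm$ on $B'$. Thus $U\ge c_tmP$, where $P$ is the capacitary potential of $B'$ in $\Omega_{N^3R}$. The same chain argument gives $P(x')\ge c$ at a point $x'\in\Omega_R$ with $\rho(x')\ge cR$. Now apply (H3). $\square$

### 4.3 Galerkin errors near the boundary

We call $e\in H^1_0(\Omega)$ a *Galerkin error* if $a(e,\varphi)=0$ for all $\varphi\in\mathring V_h$. Let $e$ be such a function and let $\chi\in\mathring V_h$ be arbitrary. Duality and (4.3) give
$$\|e\|\le C\eta^\alpha|e-\chi|_{H^1(\Omega)}.\tag{4.4}$$

We need two known local estimates. If $R\ge L_1\eta$, $x\in\bar\Omega$ and $\rho(x)\le4R$, then (Nitsche & Schatz, 1974; Demlow *et al.*, 2011)
$$R\|\nabla e\|_{x,R}\le C\big(R\|\nabla(e-\chi)\|_{x,2R}+\|e-\chi\|_{x,2R}+\|e\|_{x,2R}\big).\tag{4.5}$$
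The mesh is quasi-uniform on $B(x,\rho(x)/2)$. After enlarging $L_1$, the scaled interior estimate of Schatz & Wahlbin (1977, Theorem 5.1) states that, for continuous $e$ and $\rho(x)\ge L_1\eta$,
$$|e(x)|\le C\ln\frac{\rho(x)}{\mathfrak h(x)}\,\|e-\chi\|_{L_\infty(B(x,\rho(x)/2))}+C\|e\|_{x,\rho(x)/2}.\tag{4.6}$$

Fix $\xi\in\partial\Omega$ and put
$$R_j=2^{-j}R_0,\qquad\varepsilon_j=(\eta/R_j)^\alpha,\qquad A_j=R_j\|\nabla(e-\chi)\|_{R_j}+\|e-\chi\|_{R_j}.$$
The next lemma says that the error created at each scale decays towards $\xi$ like a positive harmonic function.

**LEMMA 4.3** If $R_k\ge L_1\eta$, then
$$\|e\|_{R_k}\le C\,\Phi_{R_k}\Big(\|e\|+\sum_{j=0}^k\frac{\varepsilon_jA_j}{\Phi_{R_j}}\Big).$$

*Proof.* The cases $k=0,1$ follow from $\Phi_{R_1}\ge c$.

For $2\le j\le k$, let $\zeta$ be a cutoff function equal to 1 on $B(\xi,R_j)$ and supported in $B(\xi,\frac32R_j)$. Define $e_j\in H^1_0(\Omega)$ by $a(e_j,v)=a(e,\zeta v)$ for all $v\in H^1_0(\Omega)$. Then $e-e_j$ is harmonic in $\Omega_{R_j}$.

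Let $f$ vanish outside $\Omega_{R_j}$ and put $z=\zeta Sf$. Then $\|\Delta z\|\le C\|f\|$ by (4.1), and $(e_j,f)=a(e,z-I_hz)$. It follows from (4.3) and (4.5) that
$$\|e_j\|_{R_j}\le C\varepsilon_jR_j\|\nabla e\|_{2R_j}\le C\varepsilon_j\big(A_{j-2}+\|e\|_{R_{j-2}}\big).$$

With $e_1=e$ we have $e=e_k+\sum_{j=2}^k(e_{j-1}-e_j)$, and the $j$th summand is harmonic in $\Omega_{R_j}$. Lemma 4.2(i) and (H2) give
$$\frac{\|e\|_{R_k}}{\Phi_{R_k}}\le C\sum_{j=1}^k\frac{\|e_j\|_{R_j}}{\Phi_{R_j}}\le C\|e\|+C\sum_{j=0}^{k-2}\varepsilon_j\frac{A_j+\|e\|_{R_j}}{\Phi_{R_j}}.$$
Since $\sum_{j\le k}\varepsilon_j\le C$, the discrete Gronwall inequality completes the proof. $\square$

### 4.4 Estimates for $u_\delta$

**LEMMA 4.4** If $\operatorname{supp}\mu_\delta\subset\{\rho\ge\eta\}$, then
$$\|\mathfrak h\nabla u_\delta\|+\|u_\delta-\mathcal R_hu_\delta\|\le C\eta^{1/2}.$$

*Proof.* The term $S(y_\delta-y_d)$ in (2.2) contributes $\mathcal O(\eta^\alpha)$ by (3.2) and (4.4). It remains to treat $q=q_\delta$. Let $e=q-\mathcal R_hq$ and $B_x=\Omega\cap B(x,\rho_\eta(x)/4)$. We claim that
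$$|q|^2_{H^1(B_x)}+|e|^2_{H^1(B_x)}\le C\rho_\eta(x)^{d-2}\qquad\forall x\in\Omega.\tag{4.7}$$

By (2.3) and the assumption on the support, $\mu_\delta(B(x,\rho_\eta(x)/3))\le C\rho_\eta(x)^{d-2}$. The claim for $q$ therefore follows from $0\le q\le\beta M$ and the Caccioppoli inequality
$$\int\zeta^2|\nabla q|^2\,dx\le4\int q^2|\nabla\zeta|^2\,dx+2\int\zeta^2q\,d\mu_\delta.$$

Summing over a covering by the sets $B_x$ gives $|q|^2_{H^1(\Omega_R)}\le CR^{d-1}/\eta$ for $R\ge\eta$. With $\chi=-\mathcal R_hq$ we obtain $A_j\le C(R_j/\eta)^{1/2}$, and (4.4) gives $\|e\|\le C\eta^{\alpha-1/2}\le C$. Since $\alpha>\frac12$ and $\Phi_R$ increases with $R$, Lemma 4.3 shows that
$$\|e\|_{\xi,R}\le C\qquad\text{for all }\xi\in\partial\Omega\text{ and }R\ge\eta.$$
The claim for $e$ now follows from (4.5). We apply it to $B_x$ if $\rho_\eta(x)\ge4L_1\eta$, and otherwise to a boundary ball of radius $C\eta$ containing $B_x$.

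The weight $\mathfrak h^2(r+\eta)^{2\alpha-2}$ varies by a bounded factor on each $B_x$. Hence (4.7) implies
$$\int_\Omega\mathfrak h^2(r+\eta)^{2\alpha-2}\big(|\nabla q|^2+|\nabla e|^2\big)dx\le C\int_\Omega\Big(\frac{\eta}{\rho_\eta}\Big)^{2-2\theta}r^{2\alpha-2}\,dx\le C\eta.\tag{4.8}$$
For the last step, (P3) and $\alpha>\frac12$ give $\int_{\{\rho\le t\}}r^{2\alpha-2}dx\le Ct$. We then sum over dyadic $t\ge\eta$, using $\theta<\frac12$.

Estimate (4.8) bounds $\|\mathfrak h\nabla q\|$. Together with (4.2) it also gives
$$\|e\|^2=a(e,Se-I_hSe)\le C\eta^{1/2}\|e\|.\qquad\square$$

### 4.5 Estimates for $\bar y$

Let $f_\eta=(\eta/\rho_\eta)^{2\alpha}$. Since $2\alpha>1$,
$$\|f_\eta\|_{L_1(\Omega)}+\|f_\eta\|^2\le C\eta,\qquad\|f_\eta\|_R^2\le C\eta/R.\tag{4.9}$$
For a parameter $\Lambda\ge1$ we define
$$W=w+\Lambda Sf_\eta,\qquad b=\psi-g.$$
Then $W\ge\Lambda Sf_\eta>0$, $\Delta W\le M$ and $W-b\in\mathring E$. Moreover $\|\Delta W\|_R\le C$ for $R\ge\Lambda^2\eta$. Until $\Lambda$ is chosen, all constants are independent of it.

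**LEMMA 4.5** If $\Lambda^2\eta\le R\le8R_0$ and $x\in\Omega_R$, then
$$\sup_{\Omega_R}W+R^2\le C\frac{\Phi_R}{\Phi(x)}\big(W(x)+(S\mathbf 1_{N^5R})(x)\big).$$

*Proof.* The function $U=W+MS\mathbf 1_{N^5R}$ is nonnegative and superharmonic in $\Omega_{N^5R}$. Put $m=\Phi_RU(x)/\Phi(x)$. By Lemma 4.2(ii) and (H2),
$$\inf_BU\le Cm\qquad\text{for every ball $B\subset\Omega_{N^2R}$ of radius at least }cR.\tag{4.10}$$
Since $S\mathbf 1_{N^5R}\ge cR^2$ on one such ball, $R^2\le Cm$.

We next bound the boundary values. Let $\xi'\in\bar\Gamma_{NR}$, and let $\tau$ be a simplex from (P2) with vertex $\xi'$. Since $b\in W^{2,\infty}(\Omega)$ and $b\ge0$ on $\tau$,
$$b\big(\tfrac12(\xi'+p)\big)\ge t:=\tfrac12b(\xi')-CR^2\qquad\forall p\in\tau.$$
By (P1) there is a ball $B$ of radius $cR$, centered on $\partial\Omega$, such that $B\cap\partial\Omega\subset\frac12(\xi'+\tau)$.

Suppose $t>0$. Then $\min(U,t)$, extended by $t$, is superharmonic in $B$ and equals $t$ on half of $B$. The mean value inequality gives $U\ge ct$ on $\Omega\cap\frac13B$, so $t\le Cm$ by (4.10). We conclude that $b\le Cm$ on $\bar\Gamma_{NR}$.

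Finally let $Y=S(|\Delta W|\mathbf 1_{NR})$. By (4.1) and the local maximum principle, $Y\le CR^2$ on $\Omega_{NR}$. Let $P$ be the harmonic function in $\Omega_{NR}$ with boundary values $W$ on the spherical part and $0$ on $\partial\Omega$. Since $W-Y$ is subharmonic in $\Omega_{NR}$, we have $W\le P+Cm$ there. Also $P\le U$, so (H3) gives $\sup_{\Omega_R}P\le Cm$. $\square$

We now approximate $W$. Let
$$\kappa_g=\max(0,1-\rho/\eta)(g-I_hg),\qquad\kappa=I_h\psi-\psi+\kappa_g.$$
Both functions are bounded by $C\mathfrak h^2$, and their gradients by $C\mathfrak h$. The trace of $W+\kappa$ is that of $I_hb$. Define $W_h\in I_hb+\mathring V_h$ by
$$a(W_h,\varphi)=a(W+\kappa,\varphi)\qquad\forall\varphi\in\mathring V_h.\tag{4.11}$$

**LEMMA 4.6** There are $\Lambda\ge1$ and $L_0\ge1$, independent of $\eta$, such that
$$\tfrac12W\le W_h\le\tfrac32W\qquad\text{on }\{\rho\ge L_0\eta\}.$$

*Proof.* Put $L_0=\max(\Lambda^2,L_1)$ and fix $x$ with $\rho=\rho(x)\ge L_0\eta$. The function $e=W+\kappa-W_h$ is a Galerkin error. We take $\chi=I_hW-W_h$, so that
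$$e-\chi=W-I_hW+\kappa.$$
Since $\Lambda^2\eta\le\rho\le C$, (4.9) gives $\|\Delta(W-b)\|\le C$. By (4.3) and (4.4),
$$\|e\|\le C\eta^{2\alpha}.\tag{4.12}$$

*Step 1: local approximation.* Let $\xi$ be a boundary point nearest to $x$, and let $R=R_j\ge L_0\eta$. We show that
$$A_j\le C\varepsilon_j\Big(\sup_{\Omega_{8R}}W+R^2\Big).\tag{4.13}$$

Let $\ell$ be the affine Taylor polynomial of $b$ at $\xi$. If $\Gamma_{4R}$ lies in a hyperplane, let $\ell'$ be $\ell$ composed with the orthogonal projection onto that hyperplane. Otherwise $\Gamma_{4R}$ meets two nonparallel faces, and we put $\ell'=\ell$. In both cases (P2) gives $\sup_{B(\xi,4R)}|\ell'|\le C\sup_{\Gamma_{8R}}|\ell|$.

Hence $b'=b-\ell+\ell'$ equals $W$ on $\Gamma_{4R}$, has the same Hessian as $b$, and satisfies
$$\sup_{\Omega_{4R}}|b'|\le C\Big(\sup_{\Omega_{8R}}W+R^2\Big).$$
Let $z=\zeta(W-b')\in\mathring E$, where the cutoff $\zeta$ equals 1 on $B(\xi,2R)$ and is supported in $B(\xi,3R)$. The Caccioppoli inequality gives
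$$R^2\|\Delta z\|_{4R}\le C\Big(\sup_{\Omega_{8R}}W+R^2\Big).$$
On $\Omega_R$ we have $e-\chi=(z-I_hz)+(b'-I_hb')+\kappa$. Estimate (4.13) follows from (4.3) and the bound $\mathfrak h\le C\varepsilon_jR$ on $\Omega_{2R}$.

*Step 2: summation over the scales.* Comparison on $B(x,\rho/2)$ shows that
$$(\eta/\rho)^{2\alpha}\rho^2\le C\,Sf_\eta(x).\tag{4.14}$$
We claim that
$$\|e\|_{x,\rho/2}\le C\big((\eta/\rho)^{2\alpha}W(x)+Sf_\eta(x)\big).\tag{4.15}$$
For $\rho>R_0/2$ this follows from (4.12) and (4.14).

Otherwise choose $k$ with $R_k/4<\rho\le R_k/2$. Then $B(x,\rho/2)\subset\Omega_{R_k}$ and $\Phi_{R_k}\le C\Phi(x)$. By Lemma 4.3, (4.12), (4.13) and Lemma 4.5,
$$\|e\|_{R_k}\le C\Phi(x)\sum_{j=0}^k\frac{\varepsilon_j^2}{\Phi_{R_j}}\Big(\sup_{\Omega_{8R_j}}W+R_j^2\Big)\le C\sum_{j=0}^k\varepsilon_j^2\big(W(x)+(S\mathbf 1_{8N^5R_j})(x)\big).$$
Here $\sum_{j\le k}\varepsilon_j^2\le C(\eta/\rho)^{2\alpha}$. Since $\rho_\eta\le CR_j$ on $\Omega_{8N^5R_j}$, we also have
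$$\sum_{j\le k}\varepsilon_j^2\mathbf 1_{8N^5R_j}\le Cf_\eta.$$
The positivity of $S$ now gives (4.15).

*Step 3: the pointwise estimate.* On $B(x,7\rho/8)$ we have $W\ge0$ and $|\Delta W|\le C$. Choose $\sigma\in(1,2)$ with $\sigma(1-\theta)>2\alpha$, which is possible by (3.2). Harnack's inequality and the interior $C^{1,\sigma-1}$ estimate give
$$\|W-I_hW\|_{L_\infty(B(x,\rho/2))}\le C(\mathfrak h(x)/\rho)^\sigma\big(W(x)+\rho^2\big).$$
The same bound holds for $\kappa$. Since $\mathfrak h(x)/\rho\approx(\eta/\rho)^{1-\theta}$, our choice of $\sigma$ absorbs the logarithm in (4.6). With (4.14) and (4.15) we obtain
$$|W_h(x)-W(x)|\le|e(x)|+|\kappa(x)|\le C\big(L_0^{-1}W(x)+Sf_\eta(x)\big)\le C_*\Lambda^{-1}W(x).$$
The constant $C_*$ is independent of $\Lambda$, so we can take $\Lambda=\max(1,2C_*)$. $\square$

From now on $\Lambda$ and $L_0$ are fixed, and constants may depend on them.

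## 5. Convergence analysis

We choose
$$\delta=C_1(L+L_0)^2\eta^2.\tag{5.1}$$
By (2.3) and (3.1), we can fix $C_1$ so large that every element meeting $\operatorname{supp}\mu_\delta$ lies in $\{\rho\ge(L+L_0)\eta\}$. Then Lemma 4.4 applies, and $y_h\le I_h\psi$ on $\operatorname{supp}\mu_\delta$ for every $y_h\in K_h$.

### 5.1 An abstract error estimate

The following argument is a variant of Brenner *et al.* (2020, Section 5.1), with $\mu_\delta$ in the role of the multiplier.

**LEMMA 5.1** For $z_h\in K_h$ and $v=z_h-\bar y_h$ we have
$$\|v\|_{H^1(\Omega)}^2+\|\Delta_hv\|^2\le C\Big(\|z_h-y_\delta\|^2+\|\Delta_hz_h+\mathcal R_hu_\delta\|^2+\int(I_h\psi-z_h)\,d\mu_\delta\Big).$$

*Proof.* Since $v\in\mathring V_h$, (2.2) gives
$$(y_\delta-y_d,v)=-\beta a(u_\delta,v)-\int v\,d\mu_\delta=\beta(\mathcal R_hu_\delta,\Delta_hv)_h-\int v\,d\mu_\delta.$$
Together with (3.6) this yields
$$\begin{aligned}\|v\|^2+\beta(\Delta_hv,\Delta_hv)_h&\le(z_h-y_d,v)+\beta(\Delta_hz_h,\Delta_hv)_h\\&=(z_h-y_\delta,v)+\beta(\Delta_hz_h+\mathcal R_hu_\delta,\Delta_hv)_h+\int(\bar y_h-z_h)\,d\mu_\delta.\end{aligned}$$
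We conclude with $\bar y_h\le I_h\psi$ on $\operatorname{supp}\mu_\delta$, Young's inequality and the identity $|v|^2_{H^1(\Omega)}=-(\Delta_hv,v)_h$. $\square$

### 5.2 Concrete error estimates

**LEMMA 5.2** Suppose that $L\ge L_0$ or that (3.3) holds. Then there is a $z_h\in K_h$ such that
$$\|\Delta_h(z_h-\bar y)\|+\|z_h-\bar y\|_{H^1(\Omega)}\le C\eta^{1/2},\qquad\int(I_h\psi-z_h)\,d\mu_\delta\le C\delta^{1/2}.$$

*Proof.* Suppose first that $L\ge L_0$, and put $z_h=I_h\psi-W_h$. Then $z_h\in K_h$ by Lemma 4.6.

The function $\kappa_g$ is supported in $\{\rho\le\eta\}$. Hence (4.9), (4.11) and an inverse estimate give
$$|a(z_h-\bar y,\varphi)|=|\Lambda(f_\eta,\varphi)+a(\kappa_g,\varphi)|\le C\eta^{1/2}\|\varphi\|\qquad\forall\varphi\in\mathring V_h.\tag{5.2}$$
This bounds $\Delta_h(z_h-\bar y)$. The $H^1$ bound follows by taking $\varphi=z_h-I_h\bar y$ and using $\|\bar y-I_h\bar y\|_{H^1(\Omega)}\le C\eta^\alpha$. Moreover, by Lemmas 2.1, 2.2 and 4.6 and by (4.9),
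$$\int W_h\,d\mu_\delta\le\frac32\Big(\int w\,d\mu_\delta+\Lambda(q_\delta,f_\eta)\Big)\le C\delta^{1/2}.$$

Now suppose that (3.3) holds. Let $\mathbf 1$ be the indicator function of a strip $\{\rho\le C\eta\}$ containing the supports of all $\varphi_p$ with $\rho(p)<L_0\eta$. By (4.11) there is a constant $C_2$ such that
$$a(W_h,\varphi_p)\ge-C_2\int\varphi_p\,dx\qquad\text{at every interior vertex }p.$$
Put $Z_h=C_2\mathcal R_hS\mathbf 1$. The discrete maximum principle gives $Z_h\ge0$.

We have $a(W_h+Z_h,\varphi_p)\ge0$ at the interior vertices with $\rho(p)<L_0\eta$. At all other vertices $W_h+Z_h\ge0$, by (1.3) and Lemma 4.6. A second application of the discrete maximum principle gives $W_h+Z_h\ge0$ everywhere. Thus $z_h=I_h\psi-W_h-Z_h$ belongs to $K_h$ for every $L\ge0$.

The bound in (5.2) persists because $\|\mathbf 1\|\le C\eta^{1/2}$. Finally, the proof of Lemma 4.4 showed that $\|q_\delta-\mathcal R_hq_\delta\|\le C\eta^{1/2}$, so
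$$\int Z_h\,d\mu_\delta=a(q_\delta,Z_h)=C_2(\mathbf 1,\mathcal R_hq_\delta)\le C\eta.\qquad\square$$

**THEOREM 5.3** Let $\Omega$ be a Lipschitz polygon or polyhedron, $y_d\in L_2(\Omega)$, and $g,\psi\in W^{2,\infty}(\Omega)$ with $\psi\ge g$ on $\partial\Omega$. Let the meshes be shape-regular and satisfy (3.1) with $0\le\theta<\frac12$. There are constants $L_0$ and $C$, independent of $\eta$ and $L$, with the following property. If $L\ge L_0$, or if (3.3) holds and $L\ge0$ is arbitrary, then both methods (3.5) satisfy
$$\|\bar u-\bar u_h\|_{L_2(\Omega)}+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C(1+L)^{1/2}\eta^{1/2}.$$

*Proof.* By (3.4) and Lemmas 2.2 and 4.4,
$$\|\bar u-Q_h\bar u\|+\|\bar u-\mathcal R_hu_\delta\|+\|\bar y-y_\delta\|\le C\delta^{1/4}.$$
Take $z_h$ from Lemma 5.2. Since $\Delta_h\bar y=-Q_h\bar u$, we have $\|\bar u+\Delta_hz_h\|\le C\delta^{1/4}$. The right-hand side in Lemma 5.1 is therefore at most $C\delta^{1/2}$. The triangle inequality and (5.1) finish the proof. $\square$

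**REMARK 5.4** The value of $L_0$ need not be known. The choice $L=|\ln\eta|$ is admissible for small $\eta$ and costs only the factor $|\ln\eta|^{1/2}$.

### 5.3 Sharpness

**PROPOSITION 5.5** Let $g=\psi=y_d=|x|^2$. Then $\bar u=-2d$. Every $u_h\in\mathring V_h$ satisfies $\|\bar u-u_h\|\ge c\eta^{1/2}$ under (3.1). On any shape-regular mesh,
$$\|\bar u-u_h\|\ge c\,(\#\mathcal T_h)^{-1/(2d-2)}.$$

*Proof.* The elements of $K$ are the functions $\psi-z$ with $0\le z\in\mathring E$. We have $(-\Delta z,\min(z/t,1))\ge0$ for $t>0$, and $\Delta z=0$ almost everywhere on $\{z=0\}$. Letting $t\to0$ gives $\int\Delta z\,dx\le0$. Hence
$$J(\psi-z)-J(\psi)\ge-2d\beta\int\Delta z\,dx\ge0,$$
so $\bar y=\psi$.

If $T$ has a face on $\partial\Omega$, then $\|\bar u-u_h\|^2_{L_2(T)}\ge ch_T^d$. The sum of $h_T^{d-1}$ over these elements is at least $c$. Both bounds follow, the second by Hölder's inequality. $\square$

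**REMARK 5.6** Under (3.1) we have $\#\mathcal T_h\approx\int\mathfrak h^{-d}dx$. Let $L$ be fixed and admissible in Theorem 5.3.

* For $d=2$ there are $\mathcal O(h^{-2})$ elements and the error is $\mathcal O(h^{1/(2-2\theta)})$. The order tends to one as $\theta\uparrow\frac12$.
* For $d=3$ and $\frac13<\theta<\frac12$ we have $\#\mathcal T_h\approx\eta^{-2}$. The error is $\mathcal O((\#\mathcal T_h)^{-1/4})$, which matches Proposition 5.5.

## 6. Convergence to a wrong limit

In this section $\Omega$ is a nonconvex polygon, $g=\psi=0$ and $L=0$.

### 6.1 The triangulations

At a reentrant corner choose coordinates in which $\Omega$ is locally the sector $\{0<\vartheta<\omega\}$, where $\pi<\omega<2\pi$. Put
$$\lambda=\pi/\omega,\qquad\mathfrak s=|x|^\lambda\sin\lambda\vartheta,$$
and
$$p_1=(1,0),\qquad p_2=(0,1),\qquad p_3=(-1,0),\qquad p_*=(t,\epsilon).$$

Choose a coarse triangulation that contains the triangles $s_0[0,p_1,p_2]$ and $s_0[0,p_2,p_3]$ at each reentrant corner, for some $s_0>0$. We require the other triangles at the corner to be nonobtuse. This can be arranged with two acute isosceles triangles.

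Divide each coarse triangle uniformly into $n^2$ triangles and write $h=s_0/n$. At each reentrant corner, remove the edge from $0$ to $hp_2$ and insert the vertex $hp_*$. Join it to $0$, $hp_1$, $hp_2$ and $hp_3$. The resulting family $\mathcal T_h$ is quasi-uniform.

We consider two choices of parameters.

* **(i)** $\Omega$ is arbitrary, $\epsilon=t^2$, and $t>0$ is fixed and sufficiently small.
* **(ii)** $\Omega=(-1,1)^2\setminus([0,1]\times[-1,0])$, $s_0=1$ and $p_*=(\frac12,\frac1{10})$. The coarse mesh is obtained by cutting each of the three unit squares along the diagonal that avoids the origin.

As $h\to0$, the meshes $h^{-1}\mathcal T_h$ coincide on larger and larger sets with a fixed triangulation $\hat{\mathcal T}$ of the infinite sector.

### 6.2 Loss of the singular function

**LEMMA 6.1** Let $U\ge0$ be continuous and piecewise linear on $\hat{\mathcal T}$, zero on the boundary of the sector, and discrete harmonic at every interior vertex. If $\nabla(U-c_0\mathfrak s)$ is square integrable for some $c_0\in\mathbb R$, then $c_0=0$.

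*Proof.* Write $U_i=U(p_i)$ and $D=[p_1,p_2,p_3]$. Let $\varphi_*$ and $\varphi_3$ be the basis functions at $p_*$ and $p_3$.

The energy of $\varphi_*$ on the two triangles of $D$ containing $p_3$, and on the other two, is respectively
$$k_-=\frac1{2\epsilon}+\frac1{1+t-\epsilon},\qquad k_+=\frac1{2\epsilon}+\frac1{1-t-\epsilon}.$$
On the first two triangles, $\varphi_3=-x_1+t\varphi_*$. Their union has area $(1+t)/2$, and the integral of $\partial_1\varphi_*$ over it is $\frac12$. Therefore
$$a(\varphi_*,\varphi_3)=m:=tk_--\tfrac12,\qquad\int_D|\nabla\varphi_3|^2dx=\tfrac12+tm.$$
Put $\nu=m/(k_-+k_+)$ and $\gamma=m(t-\nu)$.

On $D$ we have
$$U=U_2x_2+U_3\varphi_3+(U(p_*)-\epsilon U_2)\varphi_*.$$
Since $\varphi_*$ vanishes on $\partial D$, the equation at $p_*$ gives
$$0\le U(p_*)=\epsilon U_2-\nu U_3.\tag{6.1}$$

Let $U^0$ be the interpolant of $U$ on the unmodified mesh. For any $v$, the integral $\int_D\nabla v\cdot\nabla x_2\,dx$ depends only on $v|_{\partial D}$. The unmodified basis function at $p_3$ has energy $\frac12$ on $D$. Eliminating $U(p_*)$ from the equations at the other vertices therefore gives
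$$a(U^0,\varphi)=-\gamma U_3\,\varphi(p_3)\tag{6.2}$$
for all compactly supported test functions $\varphi$ on the unmodified mesh. That mesh is nonobtuse, and at vertices with $x_2\ge1$ equation (6.2) is the five-point Laplace equation.

We claim that $U_2\le C_0U_3$ for a constant $C_0$ with $\epsilon C_0<\nu$.

In case (i), $\nu/t\to\frac12$ and $\gamma\to\frac14$ as $t\to0$. Let $a_{33}$ be the diagonal entry at $p_3$ of the unmodified stiffness matrix. The equations at $p_3$ and $(-1,1)$ give
$$(a_{33}+\gamma)U_3\ge U(-1,1)\ge\tfrac14U_2.$$
The claim holds for small $t$ with $C_0=4(a_{33}+1)$.

In case (ii), $\nu=\frac{33}{185}$ and $\gamma=\frac{561}{740}<1$. The reflection $(x_1,x_2)\mapsto(-x_2,-x_1)$ preserves $\mathfrak s$ and the unmodified mesh, and it exchanges $p_2$ and $p_3$. Thus the difference $V$ of $U^0$ and its reflection has finite energy. By Hardy's inequality in the sector, $V$ is a limit in energy of compactly supported test functions. Hence (6.2) gives
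$$a(V,V)=2\gamma U_3(U_2-U_3).$$
The function $V$ vanishes at $0$ and $(-1,1)$. The four edges joining these points to $p_2$ and $p_3$ contribute $4(U_2-U_3)^2$ to $a(V,V)$. Therefore $U_2\le\frac32U_3$. Since $\frac3{20}<\frac{33}{185}$, the claim follows.

By the claim and (6.1), $U_2=U_3=0$. The five-point equations and $U\ge0$ then imply $U=0$ on $\{x_2\ge1\}$. Since $\nabla\mathfrak s$ is not square integrable there, $c_0=0$. $\square$

**LEMMA 6.2** Let $0\le w_h\in\mathring V_h$ satisfy $|a(w_h,\varphi)|\le C\|\varphi\|$ for all $\varphi\in\mathring V_h$. If $w_h\to w_*$ in $L_2(\Omega)$ along a sequence $h\to0$, then $w_*\in H^2(\Omega)\cap H^1_0(\Omega)$.

*Proof.* We can write $w_h=\mathcal R_hSf_h$ with $\|f_h\|\le C$. Along a subsequence $f_h\rightharpoonup f$, and $w_*=Sf$.

Near a reentrant corner we have $Sf_h=c_h\mathfrak s+v_h$, where the coefficient $c_h$ and the $H^2$ function $v_h$ depend linearly and boundedly on $f_h$. Away from the reentrant corners, $Sf_h$ is bounded in $H^2$ (Grisvard, 1985, Chapter 4). Thus $c_h\to c_0$, where $c_0$ is the coefficient of $w_*$. It suffices to show that $c_0=0$.

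The interpolation error of $\mathfrak s$ in $H^1$ is $\mathcal O(h^\lambda)$. By (4.4) and (4.5), the $H^1$ seminorm of $Sf_h-w_h$ in a fixed neighborhood of the corner is at most $C(h^\lambda+h^{2\alpha})\le Ch^\lambda$. Also $|v_h|_{H^1(\Omega\cap B(0,Rh))}=o(h^\lambda)$ for fixed $R$, since $\nabla v_h$ is bounded in $L_s$ for every finite $s$.

Hence $U_h(x)=h^{-\lambda}w_h(hx)$ satisfies
$$\limsup_{h\to0}\int_{|x|<R}|\nabla(U_h-c_h\mathfrak s)|^2dx\le C,$$
where the integral is taken in the sector and $C$ is independent of $R$. The residual of $U_h$ at each fixed interior vertex is $\mathcal O(h^{1-\lambda})$. A subsequence therefore converges at all vertices to a function satisfying the hypotheses of Lemma 6.1. Thus $c_0=0$. $\square$

### 6.3 Identification of the limit

The space $H^2(\Omega)\cap H^1_0(\Omega)$ is closed in $\mathring E$, because it is the common kernel of the singular coefficients. Hence $J$ has a unique minimizer $y_*$ over $K\cap H^2(\Omega)$.

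**THEOREM 6.3** Let $\Omega$ be a nonconvex Lipschitz polygon, $g=\psi=0$ and $L=0$, and let $\mathcal T_h$ be the quasi-uniform meshes of Section 6.1. For every $\beta>0$ and $y_d\in L_2(\Omega)$, both methods satisfy
$$\bar y_h\to y_*,\qquad\bar u_h\to-\Delta y_*\qquad\text{in }L_2(\Omega).$$
For each $\beta$, the targets for which $y_*\ne\bar y$ form a nonempty open subset of $L_2(\Omega)$. This set contains a target for which the unconstrained minimizer is negative throughout $\Omega$.

*Proof.* *Upper bound.* Consider the smooth nonpositive functions that vanish on $\partial\Omega$ and near all corners. We first show that they are dense in $K\cap H^2(\Omega)$.

No nonzero affine function vanishes on both sides of a corner. Scaling on dyadic annuli therefore gives $r^{-2}y,\ r^{-1}\nabla y\in L_2(\Omega)$ for $y\in H^2(\Omega)\cap H^1_0(\Omega)$. Thus cutting off near the corners converges in $H^2$. After a partition of unity, we reflect oddly across the sides and convolve with a radially decreasing mollifier. This preserves the sign and the boundary condition.

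For such a smooth $y$ we have $I_hy\in K_h$. At vertices inside coarse triangles,
$$a(y-I_hy,\varphi_p)=\mathcal O(h^3).$$
Indeed, the interpolation error of a quadratic is periodic on a uniform lattice, and the basis functions sum to one, so quadratics contribute nothing. At the remaining $\mathcal O(h^{-1})$ vertices this quantity is $\mathcal O(h^2)$. The modified triangles play no role, since $y$ vanishes near them.

Hence $\|\Delta_h(y-I_hy)\|=\mathcal O(h^{1/2})$. Since $\Delta_hy=Q_h\Delta y$ and $(Q_hf,Q_hf)_h=(f,Q_hf)\to\|f\|^2$, we obtain $J_h(I_hy)\to J(y)$. By density,
$$\limsup_{h\to0}J_h(\bar y_h)\le J(y_*).\tag{6.3}$$

*Lower bound.* The controls $\bar u_h$ are bounded in $L_2(\Omega)$. Along a subsequence, $\bar u_h\rightharpoonup u$ in $L_2(\Omega)$ and $\bar y_h\rightharpoonup y\le0$ in $H^1_0(\Omega)$. For $\varphi\in C_c^\infty(\Omega)$,
$$(\bar u_h,\varphi)=(\bar u_h,Q_h\varphi)_h=(\bar u_h,I_h\varphi)_h+o(1)=a(\bar y_h,I_h\varphi)+o(1).$$
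Hence $u=-\Delta y$. Lemma 6.2, applied to $-\bar y_h$, gives $y\in K\cap H^2(\Omega)$.

Since $\|\bar u_h\|^2\le(\bar u_h,\bar u_h)_h$, we have $J(y)\le\liminf J_h(\bar y_h)$. By (6.3), $y=y_*$ and $\|\bar u_h\|\to\|u\|$. The whole sequence therefore converges strongly.

*The limit can be wrong.* We have $y_*\ne\bar y$ exactly when $\bar y\notin H^2(\Omega)$. This is an open condition, since $y_d\mapsto\bar y\in\mathring E$ is continuous.

Let $\phi_1>0$ be a first Dirichlet eigenfunction, with eigenvalue $\lambda_1$. For $y_d=-(1+\beta\lambda_1^2)\phi_1$ the unconstrained minimizer is $-\phi_1$, so $\bar y=-\phi_1$. By Lemma 4.2(ii) and (H3), every positive superharmonic function is bounded below by $c\mathfrak s$ near a reentrant corner. Functions in $H^2(\Omega)$ are Hölder continuous with every exponent below one, whereas $\lambda<1$. Hence $\phi_1\notin H^2(\Omega)$. $\square$

**EXAMPLE 6.4** Take the L-shaped domain of case (ii), with $\beta=1$ and $y_d=-1$. The unconstrained minimizer satisfies $y=-S^2(1+y)$.

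Comparison with $(1-x_1^2)/2$ shows that $S$ has norm at most $\frac12$ on $L_\infty(\Omega)$, so $|y|\le\frac13$. Thus $-y$ is positive and superharmonic. The constraint is redundant, and $\bar y=y\notin H^2(\Omega)$.

On the uniform meshes, both methods converge to $\bar u$ by Theorem 5.3. After insertion of the single vertex $(h/2,h/10)$, both converge to a different control. On these modified meshes, any fixed $L\ge L_0$ restores convergence to $\bar u$ with error $\mathcal O(h^{1/2})$.

### 6.4 Three dimensions

**COROLLARY 6.5** On the prism $\Omega\times(0,1)$, with $g=\psi=0$ and $L=0$, there are quasi-uniform tetrahedral meshes and a target for which no subsequence of $\bar y_h$ converges to $\bar y$ in $L_2$, for either method.

*Proof.* Extrude $\mathcal T_h$ in layers of thickness $k=1/n$. Split each prism into three tetrahedra, conformingly and in the same way in every layer. As above, choose the target so that $\bar y=-\phi_1\sin\pi x_3$. The discrete controls are bounded because $0\in K_h$.

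Put
$$w^j=-\bar y_h(\cdot,jk),\qquad\zeta_j=\sin\pi jk,\qquad w_h=k\sum_j\zeta_jw^j\ge0.$$
Let $\varphi$ be a planar test function, and let $a$ denote the planar form. Then
$$-\int_{\Omega\times(jk,(j+1)k)}\nabla\bar y_h\cdot\nabla\varphi\,dx=k\,a(w^j,\varphi)+k\,B(w^{j+1}-w^j,\varphi),$$
where the bilinear form $B$ is independent of $j$. Its contribution from a triangle vanishes if either argument is constant there. By scaling, $|B(v,\varphi)|\le C|v|_{H^1(\Omega)}|\varphi|_{H^1(\Omega)}$.

We multiply by $\zeta_j$ and sum over $j$. Summation by parts bounds the terms containing $B$ by $Ck|\varphi|_{H^1(\Omega)}\le C\|\varphi\|$.

On the left, replacing $\zeta_j\varphi$ by the nodal interpolant of $\varphi\sin\pi x_3$ changes the sum by at most $C\|\varphi\|$. The resulting expression is bounded by $C\|\varphi\|$, because $\bar u_h$ is bounded.

Thus $|a(w_h,\varphi)|\le C\|\varphi\|$. If a subsequence of $\bar y_h$ converged to $\bar y$, then $w_h\to\phi_1/2\notin H^2(\Omega)$. This contradicts Lemma 6.2. $\square$

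## 7. Concluding remarks

Without a Slater point, a nodal constraint next to a reentrant corner can remove the singular function from the limit problem. Deleting the constraints in a few layers prevents this, and it leads to sharp estimates whenever the continuous problem is feasible and the data satisfy the assumptions of Theorem 5.3.

We have not characterized all meshes on which the unmodified methods converge. Condition (3.3) is sufficient, and Section 6 shows that quasi-uniformity is not. The threshold $L_0$ is not explicit, and the limiting grading $\theta=\frac12$ is not covered. Proposition 5.5 concerns only the control, so the estimate for the state may admit improvement.
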